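# A Short Proof of Katoh's ε-Approximation Theorem for Minimum Variance Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum variance problem asks for a feasible allocation to $n$ activities whose profits have the smallest variance. Katoh considered the case in which the associated minimax, maximin and minimum range problems are solvable and the maximin value is at most the minimax value. He proved that an $\epsilon$-approximate solution can then be found by solving these three problems once and a parametric problem $O(n/\sqrt{\epsilon})$ times.

We derive this result from two elementary inequalities. We start a trial value for the mean profit at the minimax value and move it by steps proportional to the standard deviation of the latest parametric solution. The step that passes the optimal mean yields the required approximation. This scheme solves neither the maximin nor the minimum range problem, and for $0<\epsilon\le 1$ it solves the parametric problem only $O(\sqrt{n/\epsilon})$ times. The same two inequalities also give a short proof for Katoh's own procedure, with its constants unchanged.

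## 1 Introduction

The variance of the profits is a natural measure of how unfairly a resource has been divided. Let $E$ be a set of $n$ activities and let $S\subseteq R^E$ be a nonempty set of feasible allocations. Under an allocation $x$, activity $e$ earns a real profit $h_e(x(e))$. Put

$$m(x)=\frac1n\sum_{e\in E}h_e(x(e)),\qquad \mathrm{var}(x)=\sum_{e\in E}\bigl(h_e(x(e))-m(x)\bigr)^2. \tag{1}$$

The *minimum variance problem* is

$$P:\ \text{minimize }\{\mathrm{var}(x)\mid x\in S\}. \tag{2}$$

We call $\hat x\in S$ an *$\epsilon$-approximate solution* if $\mathrm{var}(\hat x)\le(1+\epsilon)\,\mathrm{var}(x)$ for all $x\in S$. Katoh [6] approached $P$ through the parametric problem

$$P(\lambda):\ \text{minimize }\Bigl\{\sum_{e\in E}\bigl(h_e(x(e))^2-\lambda h_e(x(e))\bigr)\Bigm| x\in S\Bigr\}, \tag{3}$$

whose objective is separable. His main result [6, Theorem 5.1] holds under the assumptions recalled in Section 2. It says that a procedure named APPROX finds an $\epsilon$-approximate solution in time

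$$O\bigl(Tn/\sqrt\epsilon+T_{MINIMAX}+T_{MAXIMIN}+T_{FAIR}\bigr). \tag{4}$$

Here $T$ is the cost of solving $P(\lambda)$ once. The other three terms are the costs of minimizing the largest profit, maximizing the smallest profit, and minimizing the range of the profits.

APPROX solves $P(\lambda)$ on a uniform grid. Both the extent and the spacing of this grid must be fixed in advance, so the optimal variance has to be estimated from above and from below. In [6], five lemmas obtain these estimates from the minimum range and locate the optimal parameter, and a sixth bounds the error.

Our simplification is to make no such estimate. We let each solution of $P(\lambda)$ determine the length of the next step. A short step means that a solution of small variance is already in hand. If all steps are long, we soon pass the optimal mean, and the solution found just before passing it is good. The resulting scheme runs in time

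$$O\bigl(T\sqrt{n/\epsilon}+T_{MINIMAX}\bigr), \tag{5}$$

which improves on (4). Because Katoh's theorem is stated for a particular procedure, we also prove it for that procedure. Each of the two proofs uses only the two lemmas of Section 3, and no result from the literature is needed.

Several of the ideas come from earlier work. The parametric approach of [6] builds on Katoh and Ibaraki [7], and Katoh had treated combinatorial and discrete allocation problems in [4] and [5]. The identity (9) below is the classical one of Huygens. The equivalence it gives, between minimizing variance and minimizing squared deviation from a free target, was used in scheduling by Bagchi, Sullivan and Chang [1]. Xia and Ma [8] use it for Markov decision processes, in an exact algorithm that discards intervals of candidate means and whose iteration bound is linear in the number of policies. Our Lemma 3.1 is the inequality reached by computation in [6, (46)], and it has a counterpart in [8, (24)]. Scanning an interval with steps determined by observed values goes back to Evtushenko [3] in Lipschitz optimization, and Baran and Demaine [2] study adaptive sampling with relative error. What we add is the localization of the mean by the variance itself (Lemma 3.2) and the step rule that exploits it (Lemma 4.1). We know of no earlier occurrence of the bound (5).

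Section 2 fixes the assumptions, and Section 3 proves the two inequalities. Section 4 explains the new scheme and bounds its error. Section 5 states it as a procedure and gives its running time. Section 6 proves Katoh's theorem for APPROX.

## 2 Assumptions and Notation

The three auxiliary problems of [6] are

$$P_{MINIMAX}:\ \text{minimize }\{\max_{e}h_e(x(e))\mid x\in S\}, \tag{6}$$

$$P_{MAXIMIN}:\ \text{maximize }\{\min_{e}h_e(x(e))\mid x\in S\}, \tag{7}$$

$$P_{FAIR}:\ \text{minimize }\{\max_{e}h_e(x(e))-\min_{e}h_e(x(e))\mid x\in S\}. \tag{8}$$

We keep the assumptions of that paper.

**(A1)** These problems have finite optimal values, denoted by $v_{MINIMAX}$, $v_{MAXIMIN}$ and $d$. They can be solved in times $T_{MINIMAX}$, $T_{MAXIMIN}$ and $T_{FAIR}$ respectively.

**(A2)** $v_{MAXIMIN}\le v_{MINIMAX}$.

Also as in [6], a subroutine returns an optimal solution $x^\lambda$ of $P(\lambda)$ within time $T$ for any given $\lambda$. Its output has $n$ coordinates, so $T\ge n$. Arithmetic operations, comparisons and evaluations of $h_e$ have unit cost. So do square roots, which APPROX uses and which the new scheme can avoid (see the end of Section 5). Our error bounds hold for every $\epsilon>0$, and running times are stated for the usual range $0<\epsilon\le1$.

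We write $\sigma(x)=\sqrt{\mathrm{var}(x)}$.

## 3 Two Inequalities for $P$ and $P(\lambda)$

The first lemma bounds the loss caused by a wrong guess $t$ of the mean.

**Lemma 3.1** *For all $t\in R$ and $x\in S$,*

$$\mathrm{var}(x^{2t})\le \mathrm{var}(x)+n\,(m(x)-t)^2.$$

**Proof.** The deviations from the mean sum to zero, so

$$Q_t(x)\equiv\sum_{e\in E}\bigl(h_e(x(e))-t\bigr)^2=\mathrm{var}(x)+n\,(m(x)-t)^2. \tag{9}$$

The function $Q_t$ is the objective of $P(2t)$ plus the constant $nt^2$. Hence $\mathrm{var}(x^{2t})\le Q_t(x^{2t})\le Q_t(x)$. □

The second lemma says where the mean lies.

**Lemma 3.2** *For all $x\in S$,*

$$v_{MINIMAX}-\sigma(x)\le m(x)\le v_{MAXIMIN}+\sigma(x).$$

*In particular, (A2) gives $|m(x)-v_{MINIMAX}|\le\sigma(x)$.*

**Proof.** By (1), every profit of $x$ is within $\sigma(x)$ of $m(x)$. The largest profit is at least $v_{MINIMAX}$, and the smallest is at most $v_{MAXIMIN}$. □

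## 4 Outline of an Adaptive Scheme for $P$

Let $K$ be the least positive integer with

$$\frac{n}{K^2}\le\frac{\epsilon}{1+\epsilon}. \tag{10}$$

Start at $t_0=v_{MINIMAX}$ and take $K$ steps in each direction. Writing $x_k$ for $x^{2t_k}$, the steps are

$$t_{k+1}=t_k+\frac{\sigma(x_k)}{K},\qquad t_{-k-1}=t_{-k}-\frac{\sigma(x_{-k})}{K}\qquad(0\le k<K). \tag{11}$$

**Lemma 4.1** *For every $x\in S$ there is a $k$ with $|k|<K$ and $\mathrm{var}(x_k)\le(1+\epsilon)\,\mathrm{var}(x)$.*

**Proof.** By Lemma 3.2, $|m(x)-t_0|\le\sigma(x)$. The two directions are symmetric, so suppose that $m(x)\ge t_0$.

If $\sigma(x_k)\le\sigma(x)$ for some $0\le k<K$, we are done. Otherwise each of the $K$ steps to the right is longer than $\sigma(x)/K$, and so $t_K>t_0+\sigma(x)\ge m(x)$. Thus $t_k\le m(x)<t_{k+1}$ for some $0\le k<K$. For this $k$, Lemma 3.1, (11) and (10) give

$$\mathrm{var}(x_k)\le \mathrm{var}(x)+\frac{n}{K^2}\,\mathrm{var}(x_k)\le \mathrm{var}(x)+\frac{\epsilon}{1+\epsilon}\,\mathrm{var}(x_k),$$

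which rearranges to the claim. □

## 5 Description of the Adaptive Scheme

**Procedure WALK**

**Input:** An instance of $P$ and a number $\epsilon>0$.

**Output:** An allocation in $S$.

**Step 1:** Compute $t_0=v_{MINIMAX}$ and the integer $K$ of (10).

**Step 2:** Compute $x_k$ for all $|k|<K$ by (11).

**Step 3:** Return one of these solutions with least variance. □

**Theorem 5.1** *Under the assumptions of Section 2, WALK returns an $\epsilon$-approximate solution of $P$ in $O(T\sqrt{n/\epsilon}+T_{MINIMAX})$ time.*

**Proof.** Lemma 4.1 gives the error bound. The integer $K=\lceil\sqrt{n(1+1/\epsilon)}\,\rceil=O(\sqrt{n/\epsilon})$ is found by counting upward. Each of the $2K-1$ solutions, together with its variance, costs $T+O(n)=O(T)$. □

**Corollary 5.1** *Under the same assumptions, WALK is a fully polynomial time approximation scheme in the unit-cost model whenever $T$ and $T_{MINIMAX}$ are polynomially bounded in the input size.* □

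To avoid square roots, take $2K$ steps in each direction, of length $s_k/(2K)$, where $\sigma(x_k)\le s_k\le2\sigma(x_k)$. In the proof of Lemma 4.1 the steps still add up to more than $\sigma(x)$, and each is still at most $\sigma(x_k)/K$, so the same argument applies. To find $s_k$, start from the largest absolute deviation of a profit of $x_k$ from $m(x_k)$, which lies between $\sigma(x_k)/\sqrt n$ and $\sigma(x_k)$. Double it until its square is at least $\mathrm{var}(x_k)$. This takes $O(n)$ time.

## 6 Katoh's Scheme with a Uniform Grid

We now prove [6, Theorem 5.1] in its original form. This section does not depend on Sections 4 and 5.

**Procedure APPROX** (Katoh [6])

**Step 1:** Solve (6), (7) and (8), and let $x^\circ$ be the solution found for (8). If $d=0$, return $x^\circ$.

**Step 2:** Put $r=d\sqrt{n-1}$ and $\delta=d\sqrt{8\epsilon/n}$, and let

$$\alpha=2(v_{MINIMAX}-r),\qquad \beta=2(v_{MAXIMIN}+r),\qquad N=\lceil(\beta-\alpha)/\delta\rceil. \tag{12}$$

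**Step 3:** Solve $P(\lambda_k)$ for $\lambda_k=\alpha+k(\beta-\alpha)/N$, $k=0,\dots,N$. Return one of these solutions with least variance. □

**Theorem 6.1** (Katoh) *Under the assumptions of Section 2, APPROX returns an $\epsilon$-approximate solution of $P$ within the time bound (4).*

**Proof.** If $d=0$, then $\mathrm{var}(x^\circ)=0$ and Step 1 returns an optimal solution. So let $d>0$. It suffices to compare the output with each $x\in S$ satisfying $\mathrm{var}(x)\le\mathrm{var}(x^\circ)$. For such an $x$,

$$d^2/2\le\mathrm{var}(x)<r^2. \tag{13}$$

Indeed, the largest and smallest profits of $x$ are at distances $a$ and $b$ from $m(x)$ with $a+b\ge d$, so $\mathrm{var}(x)\ge a^2+b^2\ge d^2/2$, as in [6]. Taking $t$ in (9) to be the smallest profit of $x^\circ$ gives $\mathrm{var}(x^\circ)<Q_t(x^\circ)\le(n-1)d^2=r^2$.

By (13) and Lemma 3.2, $\alpha<2m(x)<\beta$. The grid spacing is at most $\delta$, so $|m(x)-\lambda_k/2|\le\delta/4$ for some $k$. Lemma 3.1 and (13) now give

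$$\mathrm{var}(x^{\lambda_k})\le\mathrm{var}(x)+\frac{n\delta^2}{16}=\mathrm{var}(x)+\frac{\epsilon d^2}{2}\le(1+\epsilon)\,\mathrm{var}(x).$$

Finally, (A2) gives $\beta-\alpha\le4r$, so $N\le\lceil\sqrt{2n(n-1)/\epsilon}\,\rceil$. Steps 2 and 3 therefore take $O(Tn/\sqrt\epsilon)$ time, and Step 1 accounts for the other terms of (4). □
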